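# Beyond biquadratic Lyapunov forms: An exact LMI hierarchy for LPV stabilization from noisy, persistently exciting data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing linear matrix inequality (LMI) tests for stabilizing a *linear parameter-varying* (LPV) system from noisy data are only sufficient. We give a necessary and sufficient LMI hierarchy for affine LPV systems with measured state, polytopic scheduling range, persistently exciting data and a quadratic noise bound. Some level is feasible if and only if some causal controller stabilizes all systems compatible with the data. The resulting controller switches among finitely many gain-scheduled laws, gives input-to-state stability, and attains any decay rate above the optimal one. We also compare the design without switching to controllers that tolerate time variation within the compatible set. As the scheduling memory grows, it loses at most a factor $\sqrt2$ in rate against all linear ones, in every dimension. For a single noise channel, the worst-case loss against all of them, linear or not, is exactly the square root of the golden ratio.

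## I. Introduction

Noisy measurements do not determine a system uniquely. The *data-informativity* framework [2] therefore asks for a controller that works for every system compatible with them. For time-invariant systems and a common quadratic Lyapunov function, this is a single LMI [3]. For LPV systems, the controller must also handle arbitrary variation of a measured *scheduling signal*.

Miller and Sznaier [4] treat this problem with a constant Lyapunov matrix. Verhoek, Eising, Dörfler and Tóth [1] use Lyapunov functions that are *biquadratic* in the state and the scheduling. Their main result [1, Thm. 1, Cor. 1] is an LMI equivalent to a matrix inequality that is itself only sufficient for stability. Wang and Angeli [5] allow a scheduling-dependent input matrix, but design a constant stabilizing gain. When these tests fail, a stabilizing controller may still exist.

More is known when the model is given. Poly-quadratic [6] and path-dependent [7] Lyapunov functions reduce conservatism, and John's ellipsoid gives accuracy bounds for stability analysis [8], [9]. Alves Lima, Della Rossa and Girard [10], [11] characterize stabilizability of a known switched system by an LMI hierarchy. Noisy data add a continuum of unmeasured uncertainty, which these converse results do not cover.

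Under the hypotheses of [1, Cor. 1], we make three contributions.

- **C1.** We give LMIs that are lossless for linear feedback and state-quadratic Lyapunov functions, common to the compatible systems, with *arbitrary* dependence on the last $T$ scheduling values (Theorem 1). The case $T=1$ is feasible whenever the test of [1] is. With $n$ states, it can certify a rate that is better by a factor approaching $\sqrt n$.
- **C2.** We bound the loss of these LMIs against controllers that tolerate time variation within the compatible set. As $T\to\infty$, the loss against linear controllers is at most $\sqrt2$ (Theorem 2). For one noise channel, the worst-case loss against all controllers is exactly $\sqrt\varphi$, where $\varphi=(1+\sqrt5)/2$ (Theorem 3).
- **C3.** Our main result (Theorem 4) removes all restrictions on the controller and the Lyapunov function. The data allow stabilization if and only if the same LMIs are feasible, for some $T$, on a finite cover of the compatible set.

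The first contribution combines the ideas of [3], [6], [7]; the main novelty lies in the other two. The switching logic in C3 follows Fu and Barmish [12]. It makes the controller nonlinear, which Example 2 shows to be unavoidable for uniform stabilization.

Sections II and III describe the problem and the compatible systems. Section IV derives the LMIs, and Section V proves the converse results. Examples and conclusions follow in Sections VI and VII.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $e_j$ for the standard basis vectors. The leading $n\times n$ block of $Z$ is $\langle Z\rangle$. For $Z\succeq0$, let $\mathrm{Ell}(Z)=\{\zeta:\zeta\zeta^\top\preceq Z\}$. Then $M\,\mathrm{Ell}(Z)=\mathrm{Ell}(MZM^\top)$, and $\mathrm{Ell}(Z)\subseteq\mathrm{Ell}(Z')$ if and only if $Z\preceq Z'$.

## II. Preliminaries

### A. System definition

As in [1], consider $x_{k+1}=A(p_k)x_k+Bu_k+w_k$, with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $p_k\in\mathbb P\subset\mathbb R^{n_p}$, and $A$ affine. Write $A(p)=\mathcal AL_p$ with $L_p=\mathrm{col}(1,p)\otimes I_n$. Then

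$$x_{k+1}=\theta\,\Gamma(p_k)\zeta_k+w_k, \tag{1}$$

where $\theta=[\mathcal A\ \ B]$, $\Gamma(p)=\mathrm{blkdiag}(L_p,I_m)$ and $\zeta_k=\mathrm{col}(x_k,u_k)$.

The constant matrix $\theta$ is unknown. An experiment provides matrices $\Phi$ and $X_+$ with columns $\Gamma(p_k)\zeta_k$ and $x_{k+1}$. The noise matrix $W_-=X_+-\theta\Phi$ satisfies the *quadratic matrix inequality* (QMI)

$$[I\ \ W_-]\,\Pi\,[I\ \ W_-]^\top\succeq0 \tag{2}$$

for a known symmetric $\Pi$. We assume the following throughout.

**Assumption 1.** The data are persistently exciting, that is, $\Phi$ has full row rank. Moreover, $\Pi_{22}\prec0$.

**Assumption 2.** $\mathbb P$ is a polytope with vertices $\mathtt p^1,\dots,\mathtt p^{n_v}$.

We abbreviate $\Gamma_i=\Gamma(\mathtt p^i)$.

### B. Problem statement

A *controller* is any sequence of maps $(x_0,\dots,x_k,p_0,\dots,p_k)\mapsto u_k$. It is *linear* if these maps are linear in the states for each fixed scheduling sequence. It *stabilizes* $\theta$ if, for $w\equiv0$, we have $x_k\to0$ for every $x_0$ and every scheduling sequence.

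Let $\Sigma$ be the set of all $\theta$ for which $X_+-\theta\Phi$ satisfies (2). We want to characterize when one controller stabilizes every $\theta\in\Sigma$, and to construct it.

To measure performance, let $\rho(\theta)$ be the infimum of the $\rho>0$ for which some controller achieves $\rho^{-k}x_k\to0$ in the same sense. No controller can guarantee on $\Sigma$ a rate below

$$\rho^\star:=\sup_{\theta\in\Sigma}\rho(\theta),$$

even if it is told the true system.

## III. Quadratic matrix inequalities and compatible systems

For $R\succeq0$ and $S\succ0$, define the *matrix ellipsoid*

$$\mathcal E=\mathcal E(\hat\theta,R,S)=\{\hat\theta+R\Delta S:\|\Delta\|\le1\}.$$

It is the solution set of the QMI

$$[I\ \ \theta]\,\Upsilon_{\mathcal E}\,[I\ \ \theta]^\top\succeq0,\qquad 
\Upsilon_{\mathcal E}=\begin{bmatrix}R^2-\hat\theta S^{-2}\hat\theta^\top&\hat\theta S^{-2}\\ S^{-2}\hat\theta^\top&-S^{-2}\end{bmatrix}.$$

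The set $\Sigma$ contains the true system and is defined by the QMI with matrix

$$\Upsilon_\Sigma=\begin{bmatrix}I&X_+\\0&-\Phi\end{bmatrix}\Pi\begin{bmatrix}I&X_+\\0&-\Phi\end{bmatrix}^\top .$$

Its lower right block is negative definite, so completing the square shows that $\Sigma$ is a matrix ellipsoid [3]. We also use the balls $\mathcal B(\theta,\delta)=\mathcal E(\theta,\delta I,I)$ and the rescaled sets $\mathcal E^\epsilon=\mathcal E(\hat\theta,\epsilon R,S)$.

The strict matrix S-lemma [3, Thm. 4.10] states the following for symmetric $M$. We have $[I\ \theta]M[I\ \theta]^\top\succ0$ for all $\theta\in\mathcal E$ if and only if $M-\alpha\Upsilon_{\mathcal E}\succ0$ for some $\alpha\ge0$.

**Remark 1** (On the possible sets $\Sigma$). If $\mathbb P$ has nonempty interior, every matrix ellipsoid arises from data. Choose samples that make $\Phi$ square and invertible, put $W_c=X_+-\hat\theta\Phi$, and let (2) be the bound
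$$(W_--W_c)\Phi^{-1}S^{-2}\Phi^{-\top}(W_--W_c)^\top\preceq R^2.$$
For an energy bound $W_-W_-^\top\preceq\Omega$, we have $R^2\preceq\Omega$. Noise acting through one known channel thus gives $\operatorname{rank}R\le1$.

## IV. Stability analysis with scheduling memory

### A. Controller structure

Fix $T\ge1$ and let $\mathbf p_k=(p_{k-T+1},\dots,p_k)$, with arbitrary values in $\mathbb P$ at negative times. We consider feedback laws $u_k=K(\mathbf p_k)x_k$ and Lyapunov functions $x_k^\top P(\mathbf p_k)x_k$ with $P(\cdot)\succ0$. No regularity of $P$ or $K$ is imposed.

The pair $(P,K)$ *certifies the rate* $\lambda>0$ on $\mathcal E$ if

$$M^\top P(\mathbf p_{k+1})M\prec\lambda^2P(\mathbf p_k),\qquad M=A(p_k)+BK(\mathbf p_k), \tag{3}$$

for all $\theta\in\mathcal E$ and all scheduling sequences.

### B. Lossless LMIs

Let $\sigma$ range over the words of length $T$ in the letters $1,\dots,n_v$. Write $\sigma[t]$ for the suffix of length $t$, and $\sigma\triangleright j$ for the word $\sigma[T-1]\,j$. Put $\Gamma_\sigma=\Gamma_i$, where $i$ is the last letter of $\sigma$.

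The problem $\mathrm{LMI}(\mathcal E,T,\lambda)$ asks for symmetric $Q_\sigma\in\mathbb R^{n\times n}$, matrices $Y_\sigma\in\mathbb R^{m\times n}$ and scalars $\alpha_{\sigma j}\ge0$ such that, for all $\sigma$ and $j$,

$$\begin{bmatrix}\lambda^2Q_{\sigma\triangleright j}&0&0\\0&0&G_\sigma\\0&G_\sigma^\top&Q_\sigma\end{bmatrix}-\alpha_{\sigma j}\begin{bmatrix}\Upsilon_{\mathcal E}&0\\0&0\end{bmatrix}\succ0,\qquad G_\sigma=\Gamma_\sigma\begin{bmatrix}Q_\sigma\\Y_\sigma\end{bmatrix}. \tag{4}$$

Let $\lambda_T(\mathcal E)$ be the infimum of the feasible $\lambda>0$. Every larger $\lambda$ is feasible.

**Lemma 1.** *The LMIs (4) are feasible if and only if there are $Q_\sigma\succ0$ and $K_\sigma$ such that, for all $\sigma$, $j$ and $\theta\in\mathcal E$,*

$$M_\sigma Q_\sigma M_\sigma^\top\prec\lambda^2Q_{\sigma\triangleright j},\qquad M_\sigma=\theta\,\Gamma_\sigma\,\mathrm{col}(I,K_\sigma). \tag{5}$$

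*Moreover, $\lambda_T(\mathcal E)\le\lambda$ if there are $Z_\sigma\succeq0$ with $\langle Z_\sigma\rangle\succ0$ and*

$$\theta\Gamma_\sigma Z_\sigma\Gamma_\sigma^\top\theta^\top\preceq\lambda^2\langle Z_{\sigma\triangleright j}\rangle\quad\text{for all }\sigma,\ j,\ \theta\in\mathcal E. \tag{6}$$

*Proof.* The first claim follows from a Schur complement and the S-lemma, with $Y_\sigma=K_\sigma Q_\sigma$. For the second, let $\mathrm{col}(Q_\sigma,K_\sigma Q_\sigma)$ be the first block column of $Z_\sigma$. Then $\mathrm{col}(I,K_\sigma)\,Q_\sigma\,\mathrm{col}(I,K_\sigma)^\top\preceq Z_\sigma$, so (5) holds for every larger $\lambda$. ∎

With $P_\sigma=Q_\sigma^{-1}$, inequality (5) is equivalent to $M_\sigma^\top P_{\sigma\triangleright j}M_\sigma\prec\lambda^2P_\sigma$.

To pass from the vertices to $\mathbb P$, fix convex weights $\pi_i(p)$ with $p=\sum_i\pi_i(p)\mathtt p^i$. For $\mathbf p=(p_1,\dots,p_T)$ and $\tau=i_1\cdots i_{T-1}$, put $\pi_\tau=\prod_{t<T}\pi_{i_t}(p_t)$ and $P_\tau(p)=\sum_i\pi_i(p)P_{\tau i}$. Define

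$$P(\mathbf p)=\Big(\sum_\tau\pi_\tau P_\tau(p_T)^{-1}\Big)^{-1},\qquad K(\mathbf p)=\sum_{\tau,i}\pi_\tau\pi_i(p_T)K_{\tau i}P_\tau(p_T)^{-1}P(\mathbf p). \tag{7}$$

For $T=1$, this is $P=\sum_i\pi_iP_i$ and $K=\sum_i\pi_iK_i$. In all cases $P$, $P^{-1}$ and $K$ are bounded.

**Theorem 1.** *Some pair $(P,K)$ with memory $T$ certifies the rate $\lambda$ on $\mathcal E$ if and only if $\mathrm{LMI}(\mathcal E,T,\lambda)$ is feasible. In that case, (7) certifies a rate $\lambda_0<\lambda$.*

*Proof.* Evaluating (3) on sequences of vertices gives (5). Conversely, by compactness of $\mathcal E$, (5) holds with some $\lambda_0<\lambda$. Fix $x\ne0$ and put $x_\tau=P_\tau(p_T)^{-1}P(\mathbf p)x$ and $\pi_{\tau i}=\pi_\tau\pi_i(p_T)$. Then

$$\sum_\tau\pi_\tau x_\tau=x,\qquad \sum_{\tau,i}\pi_{\tau i}\,x_\tau^\top P_{\tau i}x_\tau=x^\top P(\mathbf p)x.$$

Since $A$ is affine and $B$ is constant, the next state is $x^+=\sum\pi_{\tau i}M_{\tau i}x_\tau$. Let $\tau'$ be $\tau i$ without its first letter, and let $\mathbf p^+=(p_2,\dots,p_{T+1})$. Then $P(\mathbf p^+)^{-1}=\sum\pi_{\tau i}P_{\tau'}(p_{T+1})^{-1}$. Joint convexity of $(y,Q)\mapsto y^\top Q^{-1}y$, followed by (5), gives

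$$x^{+\top}P(\mathbf p^+)x^+\le\sum_{\tau,i}\pi_{\tau i}\,x_\tau^\top M_{\tau i}^\top P_{\tau'}(p_{T+1})M_{\tau i}x_\tau<\lambda_0^2\,x^\top P(\mathbf p)x.\qquad∎$$

In particular, $\lambda_T(\mathcal E)$ is nonincreasing in $T$. We denote its limit by $\lambda_\infty(\mathcal E)$.

**Remark 2** (On biquadratic forms). The test of [1] yields $F\succ0$ and $\mathcal K$ such that

$$L_p\mathcal MF\mathcal M^\top L_p^\top\prec F,\qquad \mathcal M=\mathcal A+B\mathcal K, \tag{8}$$

for all $p\in\mathbb P$ and $\theta\in\Sigma$. By [1, Lem. 1], $P(p)=L_p^\top F^{-1}L_p$ and $K(p)=\mathcal KL_p$ then satisfy (3) with $\lambda=1$. Hence $\mathrm{LMI}(\Sigma,1,1)$ is feasible.

Condition (8) is more restrictive than its Lyapunov function suggests. For small $\eta>0$, the matrix $Q=\mathcal MF\mathcal M^\top+\eta I$ satisfies $L_pQL_p^\top\preceq F$ on $\mathbb P$. Therefore $(\mathcal ML_p)Q(\mathcal ML_p)^\top\prec Q$. So (8) forces each compatible closed loop to have a *scheduling-independent* quadratic Lyapunov function.

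## V. Data-driven LPV controller synthesis

### A. The cost of quadratic Lyapunov functions

We first compare (4) with certificates that need not be quadratic in the state.

**Definition 1.** A controller has *robust rate* $\rho>0$ on $\mathcal E$ if there is a $c$ such that $|x_k|\le c\rho^k|x_0|$ along all closed-loop solutions of $x_{k+1}=\theta_k\Gamma(p_k)\zeta_k$ with $\theta_k\in\mathcal E$ and $p_k\in\mathbb P$.

This holds whenever the systems in $\mathcal E$ share a Lyapunov function, of any form, with $c_1|x|^d\le V\le c_2|x|^d$ and $V_{k+1}\le\rho^dV_k$, where $c_1,c_2,d>0$.

**Theorem 2.** *Suppose that a controller has robust rate $\rho$ on $\mathcal E=\mathcal E(\hat\theta,R,S)$. Let $\nu=1$ if it is linear, and $\nu=\max\{1,\operatorname{rank}R\}$ otherwise. Then, for all $T\ge1$ and $\epsilon>0$,*

$$\lambda_T(\mathcal E^\epsilon)\le\sqrt{1+\nu\epsilon^2}\;n^{1/(2T+2)}\,\rho. \tag{9}$$

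*In particular, $\lambda_\infty(\mathcal E)\le\sqrt2\,\rho$ for linear controllers.*

The proof uses one matrix recursion for two purposes. It bounds the true uncertain dynamics from inside and, after scaling, bounds them from outside. For known systems, Gram matrices of trajectories are propagated in [10]. The factor in $n$ comes from a John-type argument, as in [8], [9].

*Proof.* For $Z\succeq0$, define

$$\mathcal F_i(Z)=\hat\theta\Gamma_iZ\Gamma_i^\top\hat\theta^\top+\nu^{-1}\|S\Gamma_iZ\Gamma_i^\top S\|\,R^2.$$

This map is positively homogeneous, and it is monotone and convex for the order $\preceq$. Put $\kappa=1+\nu\epsilon^2$. Young's inequality $(X+Y)(X+Y)^\top\preceq(1+s)XX^\top+(1+s^{-1})YY^\top$ with $s=\nu\epsilon^2$ gives

$$\theta\Gamma_iZ\Gamma_i^\top\theta^\top\preceq\kappa\,\mathcal F_i(Z)\quad\text{for all }\theta\in\mathcal E^\epsilon. \tag{10}$$

*Step 1: the inner bound.* For all words $\tau$ of length $k\ge0$, we construct positive semidefinite matrices with $\tilde Q_\varnothing\succ0$ and

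$$\tilde Q_\tau\preceq c^2\rho^{2k}I,\qquad\langle\tilde Z_{\tau i}\rangle=\tilde Q_\tau,\qquad\mathcal F_i(\tilde Z_{\tau i})\preceq\tilde Q_{\tau i}. \tag{11}$$

The word $\tau i$ lists the vertices taken by $p_0,\dots,p_k$.

Suppose first that the controller is linear. Then $\zeta_k=N_kh_k$, where $h_k=\mathrm{col}(x_0,\dots,x_k)$ and $N_k$ depends on $\tau i$. Let $\mathcal R_k$ be the convex hull of the histories $h_k$ reachable from $|x_0|\le1$ with $\theta_0,\dots,\theta_{k-1}\in\mathcal E$. It is compact. Starting from $H_0=I$, set

$$U=N_kH_k,\qquad r=\|S\Gamma_iU\|,\qquad H_{k+1}=\begin{bmatrix}H_k&0\\\hat\theta\Gamma_iU&rR\end{bmatrix}.$$

We claim that $\mathrm{Ell}(H_kH_k^\top)\subseteq\mathcal R_k$. This is clear for $k=0$; assume it for $k$. For fixed $\Delta$, the history update is linear, so it maps $\mathcal R_k$ into $\mathcal R_{k+1}$. The support function of $\mathcal R_{k+1}$ at $y=\mathrm{col}(y_1,y_2)$ is therefore at least

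$$\max_{\|\Delta\|\le1}\big|a+(S\Gamma_iU)^\top\Delta^\top Ry_2\big|,\qquad a=H_k^\top y_1+(\hat\theta\Gamma_iU)^\top y_2.$$

Choose $\Delta^\top Ry_2=\pm|Ry_2|v$, where $v$ is a leading left singular vector of $S\Gamma_iU$. For one of the two signs, the value is at least $(|a|^2+r^2|Ry_2|^2)^{1/2}=|H_{k+1}^\top y|$. This proves the claim. Now (11) holds with $\tilde Z_{\tau i}=UU^\top$ and with $\tilde Q_\tau$ the last $n\times n$ diagonal block of $H_kH_k^\top$.

For a general controller, let $x_0$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$. Independently, let each $v_k$ be uniform on an orthonormal basis of $\operatorname{im}R$ and its negatives, with $v_k=0$ if $R=0$. Every realization of

$$x_{k+1}=\hat\theta\Gamma_i\zeta_k+|S\Gamma_i\zeta_k|\,Rv_k$$

is a solution in the sense of Definition 1. Put $\tilde Q_\tau=\mathbb E\,x_kx_k^\top$ and $\tilde Z_{\tau i}=\mathbb E\,\zeta_k\zeta_k^\top$. We have $\mathbb Ev_k=0$ and $\mathbb E\,Rv_kv_k^\top R=R^2/\nu$. Since the trace of a positive semidefinite matrix dominates its norm, (11) follows.

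In both cases, let $\mathcal C$ be the convex hull of all matrices $\rho^{-2k}\tilde Q_\tau$. It is bounded and contains a positive definite matrix. By convexity of $\mathcal F_i$, for every $Q\in\mathcal C$ and every $i$ there are $Z\succeq0$ and $Q'\in\mathcal C$ with

$$\langle Z\rangle=Q,\qquad\mathcal F_i(Z)\preceq\rho^2Q'. \tag{12}$$

*Step 2: returning to one ellipsoid.* Let $\bar Q$ maximize the determinant on the closure of $\mathcal C$. First-order optimality gives $\operatorname{tr}(\bar Q^{-1}Q)\le n$ on $\mathcal C$. Fix $\bar n>n$, and choose $Q_\circ\in\mathcal C$ so close to $\bar Q$ that $Q_\circ\succ0$ and

$$n':=\sup_{Q\in\mathcal C}\operatorname{tr}(Q_\circ^{-1}Q)<\bar n.$$

The function $g_i(\zeta)=\operatorname{tr}(Q_\circ^{-1}\mathcal F_i(\zeta\zeta^\top))$ is a positive semidefinite quadratic form. Its minimum over $u$ is thus attained at some $u=K_i^*x$ and equals $x^\top\Psi_ix$, with $\Psi_i\succeq0$.

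Let $Q\in\mathcal C$ and $x\in\mathrm{Ell}(Q)$, and take $Z$ from (12). Some $\zeta=\mathrm{col}(x,u)$ lies in $\mathrm{Ell}(Z)$, so $x^\top\Psi_ix\le g_i(\zeta)\le n'\rho^2$. As $\mathcal C$ is bounded, for small $\eta>0$ we obtain

$$Q_i^*:=\bar n\rho^2(\Psi_i+\eta I)^{-1}\succeq Q\quad\text{for all }Q\in\mathcal C. \tag{13}$$

For $\theta\in\mathcal E^\epsilon$ and $M=\theta\Gamma_i\,\mathrm{col}(I,K_i^*)$, inequality (10) gives $M^\top Q_\circ^{-1}M\preceq\kappa\Psi_i$. Hence $Z_i^*=\mathrm{col}(I,K_i^*)\,Q_i^*\,\mathrm{col}(I,K_i^*)^\top$ satisfies

$$\theta\Gamma_iZ_i^*\Gamma_i^\top\theta^\top\preceq\bar n\kappa\rho^2Q_\circ. \tag{14}$$

*Step 3: summing over suffixes.* Start from $X_\varnothing=Q_\circ$ and apply (12) repeatedly. This gives $X_\tau\in\mathcal C$ and $\hat Z_{\tau i}\succeq0$ with $\langle\hat Z_{\tau i}\rangle=X_\tau$ and $\mathcal F_i(\hat Z_{\tau i})\preceq\rho^2X_{\tau i}$. Let $\beta=\bar n^{1/(T+1)}$. For $\sigma$ with last letter $i$, define

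$$Z_\sigma=\sum_{t=1}^T\beta^{-t}\hat Z_{\sigma[t]}+\beta^{-T-1}Z_i^*.$$

By (10) and (14), for all $\theta\in\mathcal E^\epsilon$,

$$\theta\Gamma_\sigma Z_\sigma\Gamma_\sigma^\top\theta^\top\preceq\kappa\rho^2\sum_{t=0}^T\beta^{-t}X_{\sigma[t]}.$$

By (13),

$$\beta\langle Z_{\sigma\triangleright j}\rangle=\sum_{t=0}^{T-1}\beta^{-t}X_{\sigma[t]}+\beta^{-T}Q_j^*\succeq\sum_{t=0}^T\beta^{-t}X_{\sigma[t]}\succ0.$$

Thus (6) holds on $\mathcal E^\epsilon$ with $\lambda^2=\kappa\beta\rho^2$. Letting $\bar n\downarrow n$ proves (9). ∎

In (9), memory removes the factor in $n$, but not the factor due to noise. Some loss of the second kind is unavoidable, and for one noise channel we can determine it exactly.

**Theorem 3.** *Let $\varphi=(1+\sqrt5)/2$.*

*(i) If $\operatorname{rank}R=1$ and any controller has robust rate $\rho$ on $\mathcal E$, then $\lambda_\infty(\mathcal E)\le\sqrt\varphi\,\rho$.*

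*(ii) For every $\rho>1$, there are data with $n=3$, $n_p=1$ and $\operatorname{rank}R=1$ such that a linear controller has robust rate $\rho$ on $\Sigma$, while*

$$\lambda_T(\Sigma^\epsilon)^2\ge\tfrac12\big(1+\sqrt{1+4\epsilon^2}\big)\quad\text{for all }T\ge1,\ \epsilon>0. \tag{15}$$

*In particular, the constant in (i) is optimal.*

Scaling $\hat\theta$ and $R$ scales all rates, so $\rho>1$ in (ii) is only a normalization.

*Proof.* Part (i) is proved in the Appendix. For (ii), take $\mathbb P=[0,1]$ and $\hat B=0$. With subscripts on $x$ denoting components, let

$$z=(1-p)x_2+px_3=:\ell^\top\Gamma(p)\zeta,\qquad\hat A(p)x=\mathrm{col}(0,z,x_1).$$

Choose $R=e_1e_1^\top$ and $S^2=\ell\ell^\top+\eta^2I$ with $1+6\eta^2=\rho^2$. Remark 1 provides the data. For $u=0$ we have $|S\Gamma(p)\zeta|\le\rho|x|_\infty$, and hence $|x^+|_\infty\le\rho|x|_\infty$. So $u=0$ has robust rate $\rho$.

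Since $|S^{-1}\ell|\le1$, both $\hat\theta\pm\epsilon e_1\ell^\top$ belong to $\Sigma^\epsilon$. Label the two vertices by $i\in\{2,3\}$. Whatever the input, these systems act as $x\mapsto\mathrm{col}(\pm\epsilon x_i,x_i,x_1)$.

Suppose that (5) holds. Let $a>0$ be the minimum over $\sigma$ of $(P_\sigma)_{ii}$, where $i$ is the last letter of $\sigma$. Testing the Lyapunov inequality at $e_1$ gives, for every $\sigma$,

$$\lambda^2(P_\sigma)_{11}>(P_{\sigma\triangleright3})_{33}\ge a.$$

Now take a minimizing $\sigma$, test at $e_i$, and average over the two signs:

$$\lambda^2a>\epsilon^2(P_{\sigma\triangleright2})_{11}+(P_{\sigma\triangleright2})_{22}\ge\epsilon^2a/\lambda^2+a.$$

Hence $\lambda^4>\lambda^2+\epsilon^2$, which gives (15). ∎

### B. An exact synthesis condition

We return to the problem of Section II-B, where $\theta$ is constant and no common Lyapunov function is assumed. We first show that mere convergence implies a robust rate on a small ball. The argument uses controllable sets in the manner of [13]; see [11] for a related result under uniform exponential stability.

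**Lemma 2.** *Suppose that, for a given $\theta$ and $w\equiv0$, some controller achieves $\rho^{-k}x_k\to0$ for all initial states and scheduling sequences. Then some controller has a robust rate $\rho'<\rho$ on $\mathcal B(\theta,\delta)$, for some $\delta>0$.*

*Proof.* After scaling $\zeta_k$ by $\rho^{-k}$, we may assume $\rho=1$. Put $f(x,u,p)=\theta\Gamma(p)\,\mathrm{col}(x,u)$ and $\mathcal W_0=\{|x|<1/2\}$. Let $\mathcal W_l$ be the union of $\mathcal W_{l-1}$ and the interior of

$$\{x:\ \forall p\in\mathbb P\ \ \exists\,|u|\le l\ \ \forall\,|w|\le1/l:\ f(x,u,p)+w\in\mathcal W_{l-1}\}.$$

These sets are open and increasing. Let $\mathcal W$ be their union.

Suppose that for every $p$ there is a $u$ with $f(x,u,p)\in\mathcal W$. By continuity, the same $u$ meets the displayed requirement on a neighborhood of $(x,p)$, for all large $l$. Compactness of $\mathbb P$ then gives $x\in\mathcal W$.

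So at every $x\notin\mathcal W$ there is a $p$ for which all successors lie outside $\mathcal W$. Choosing such values recursively keeps the state outside $\mathcal W_0$, contrary to the hypothesis. Hence $\mathcal W=\mathbb R^n$, and one $\mathcal W_l$ contains the unit sphere.

From the unit sphere, inputs of norm at most $l$ therefore reach $\mathcal W_0$ within $l$ steps, despite disturbances of norm at most $1/l$. Along all such episodes, $|\Gamma(p)\zeta|\le c$ for a constant $c$. Take $\delta=1/(lc)$. By induction over the steps, the error $(\theta_k-\theta)\Gamma(p_k)\zeta_k$ is an admissible disturbance for $\theta_k\in\mathcal B(\theta,\delta)$. Rescale and repeat after each episode, using $u=0$ at the origin. This gives the robust rate $2^{-1/l}$. ∎

Suppose now that matrix ellipsoids $\mathcal E_1,\dots,\mathcal E_N$ cover $\Sigma$ and that each $\mathrm{LMI}(\mathcal E_a,T,\lambda)$ is feasible. Let $(P^a,K^a)$ be given by (7), and put $V_a(x,\mathbf p)=(x^\top P^a(\mathbf p)x)^{1/2}$. Starting from $a_0=1$, apply

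$$u_k=K^{a_k}(\mathbf p_k)x_k,\qquad 
a_{k+1}=\begin{cases}a_k,&V_{a_k}(x_{k+1},\mathbf p_{k+1})\le\lambda V_{a_k}(x_k,\mathbf p_k),\\ 1+(a_k\bmod N),&\text{otherwise.}\end{cases} \tag{16}$$

In words, a gain is kept for as long as its Lyapunov function decreases as certified. This controller is causal and needs no bound on the disturbance during operation.

**Theorem 4.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Each $\theta\in\Sigma$ is stabilized by some controller, which may depend on $\theta$.*

*(b) One controller stabilizes every $\theta\in\Sigma$.*

*(c) For some $T$ and some finite cover of $\Sigma$ by matrix ellipsoids $\mathcal E_a$, every $\mathrm{LMI}(\mathcal E_a,T,1)$ is feasible.*

*Moreover:*

*(i) If $\lambda>n^{1/(2T+2)}\rho^\star$, there is a $\delta>0$ such that $\mathrm{LMI}(\mathcal B(\theta,\delta),T,\lambda)$ is feasible for every $\theta\in\Sigma$.*

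*(ii) If the LMIs with rate $\lambda$ are feasible on a finite cover, there is a $c$ such that (16) gives*

$$|x_k|\le c\max\Big\{\lambda^k|x_0|,\ \max_{l<k}\lambda^{k-1-l}|w_l|\Big\} \tag{17}$$

*for all $\theta\in\Sigma$, initial states, scheduling sequences and disturbances.*

*Proof.* (i) Choose $\rho>\rho^\star$ and $\epsilon>0$ with $\sqrt{1+n\epsilon^2}\,n^{1/(2T+2)}\rho<\lambda$. By Lemma 2, each point of $\Sigma$ is the center of a ball on which some controller has robust rate $\rho$. By compactness of $\Sigma$, there is a $\delta_0>0$ such that every $\mathcal B(\theta,\delta_0)$ with $\theta\in\Sigma$ lies in one of these balls. Theorem 2 gives the claim with $\delta=\epsilon\delta_0$.

(ii) By Theorem 1, all pairs $(P^a,K^a)$ certify a common rate $\lambda_0<\lambda$ on their ellipsoids. Choose $c_0\ge1$ such that $|x|/c_0\le V_a\le c_0|x|$ and $|x_{l+1}|\le c_0|x_l|+|w_l|$ always hold. Put $\eta=(\lambda-\lambda_0)/c_0^2$, and call step $l$ *quiet* if $|w_l|\le\eta|x_l|$.

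If step $l$ is quiet and $\theta\in\mathcal E_{a_l}$, then

$$V_{a_l}(x_{l+1},\mathbf p_{l+1})\le\lambda_0V_{a_l}(x_l,\mathbf p_l)+c_0|w_l|\le\lambda V_{a_l}(x_l,\mathbf p_l),$$

so no switch occurs. A run of consecutive quiet steps thus contains at most $N-1$ switches. Within it, the value $V_{a_l}(x_l,\mathbf p_l)$ is multiplied by at most $c_0^2(c_0+\eta)$ at a switch, and by at most $\lambda$ otherwise. Hence, if steps $s,\dots,k-1$ are quiet,

$$|x_k|\le c_0^2\max\{1,c_0^2(c_0+\eta)/\lambda\}^{N-1}\lambda^{k-s}|x_s|.$$

Take the smallest such $s\le k$. Either $s=0$, or step $s-1$ is not quiet and $|x_s|\le(1+c_0/\eta)|w_{s-1}|$. This proves (17).

It remains to prove the equivalence. The LMIs in (c) are strict, so they hold for some $\lambda<1$, and (ii) gives (b). Clearly (b) implies (a). Under (a), Lemma 2 with $\rho=1$ and compactness of $\Sigma$ give $\rho^\star<1$. Then (i) applies with $\lambda=1$ for large $T$, and a finite subcover gives (c). ∎

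Thus one controller attains any rate above $\rho^\star$. Not knowing which compatible system is the true one costs nothing in the worst-case decay rate.

### C. Computational approaches

For $T=1,2,\dots$, cover $\Sigma$ by finitely many balls of radius $1/T$ centered in $\Sigma$, and solve (4) on each with $\lambda=1$. By Theorem 4, this procedure terminates if and only if the data allow stabilization.

Gridding the scheduling set extends this conclusion beyond Assumption 2. It also covers scheduling-dependent input matrices, through $\Gamma(p)=\mathrm{col}(1,p)\otimes I_{n+m}$.

**Corollary 1.** *Let $\mathbb P$ be any compact set, let $\Gamma$ in (1) be any continuous function with $|\Gamma(p)\zeta|\ge|\zeta|$, and let Assumption 1 hold. Then (a) and (b) are each equivalent to the existence of $T$, $\delta>0$, and finitely many $\theta_a\in\Sigma$ and $\mathtt p^i\in\mathbb P$ such that:*

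1. *the balls $\mathcal B(\theta_a,\delta/2)$ cover $\Sigma$;*
2. *each $p\in\mathbb P$ has an index $i(p)$ with $\|\Gamma(p)-\Gamma_{i(p)}\|\max_{\theta\in\Sigma}\|\theta\|\le\delta/2$;*
3. *every $\mathrm{LMI}(\mathcal B(\theta_a,\delta),T,1)$, formed at the points $\mathtt p^i$, is feasible.*

*Proof.* Lemma 2 uses only compactness and continuity. The proofs of Lemma 1 and Theorem 2 apply to any finite set of points of $\mathbb P$. Under (a), the preceding proof therefore gives $T$ and $\delta$ that work for every grid, and we choose the grids afterwards.

Conversely, let $\theta\in\Sigma\cap\mathcal B(\theta_a,\delta/2)$ and $i=i(p)$. Then $|\theta\Gamma(p)\zeta-\theta_a\Gamma_i\zeta|\le\delta|\Gamma_i\zeta|$. So $\theta\Gamma(p)\zeta=\theta'\Gamma_i\zeta$ for some $\theta'\in\mathcal B(\theta_a,\delta)$. By (5), the matrices $P_\sigma,K_\sigma$ with $\sigma=i(p_{k-T+1})\cdots i(p_k)$ certify a uniform rate below one for these $\theta$. Using them in (16), the proof of (17) is unchanged, and (b) follows. ∎

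**Remark 3** (General remarks).

1. For $T=1$, the gain (7) is memoryless. It is affine in $p$ if $\mathbb P$ is a simplex, and polytopic as in [4] otherwise. We do not characterize the existence of a stabilizing affine gain.
2. Problem (4) has $n_v^{T+1}$ constraints of size $n(3+n_p)+m$. The test of [1] has $n_v$ constraints of size $3n(1+n_p)+m$.
3. A cover by small balls can be exponentially large in the number of parameters, and our bound on $c$ in (17) is exponential in $N$. We give no a priori bound on $\delta$.
4. For $n_p=0$, the value $\lambda_T$ does not depend on $T$. The factors $\sqrt2$ and $\sqrt\varphi$ then apply, under the respective hypotheses, to the usual test for quadratic stabilization.
5. The right side of (15) is $1+\epsilon^2+O(\epsilon^4)$. So the term $\epsilon^2$ in (9) has the optimal coefficient for linear controllers.

## VI. Examples

**Example 1** (A factor $\sqrt n$ without memory or switching). Let $\mathbb P$ be the convex hull of the matrices $se_j^\top$, with $s\in\{\pm1\}^n$ and $1\le j\le n$. Let the true system have $A(p)=\gamma p$ and $B=0$, with $\gamma>0$.

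If the test of [1] succeeds, Remark 2 gives a $Q\succ0$ with $\gamma^2Q_{jj}\,s^\top Q^{-1}s<1$ for all $s$ and $j$. Averaging yields

$$1>\gamma^2\operatorname{tr}(Q)\operatorname{tr}(Q^{-1})/n\ge\gamma^2n.$$

That test therefore needs $\gamma<1/\sqrt n$, however accurate the data are.

In contrast, $P_{(s,j)}=e_je_j^\top+\eta I$ satisfies (5) for the true system, with $T=\lambda=1$, whenever $\gamma^2(1+n\eta)<1$. By strictness, $\mathrm{LMI}(\Sigma,1,1)$ is feasible for every $\gamma<1$ once $\Sigma$ is small enough. This is the full stability range, since $\gamma$ is an eigenvalue at a vertex.

**Example 2** (Arbitrarily large uncertainty). Let $n=m=1$. Let $\Sigma$ have center $\mathcal A=0$, $B=1$, with $R=1$ and $S=\mathrm{blkdiag}(\gamma I,1/2)$. Every compatible system has $B\ge1/2$ and admits deadbeat control, so $\rho^\star=0$. For every $\gamma>0$, Theorem 4 achieves any positive rate with $T=1$.

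The set $\Sigma$ contains all systems $x_{k+1}=ax_k+u_k$ with $|a|\le\gamma$. For $\gamma\ge1$, no gain $K(p)$ stabilizes both $a=\gamma$ and $a=-\gamma$, so the tests of [1], [4] fail.

Under any linear controller, with fixed scheduling and $x_0=1$, the state $x_k$ is a monic polynomial of degree $k$ in $a$. Chebyshev's extremal theorem gives $\max_{|a|\le\gamma}|x_k|\ge2(\gamma/2)^k$ for $k\ge1$. For $\gamma\ge2$, no linear controller achieves (17) with $\lambda<1$.

## VII. Conclusions

For persistently exciting data with a QMI noise bound, we replaced the sufficient condition of [1] by a hierarchy that is necessary and sufficient for stabilization by an arbitrary causal controller. Its first level already contains the biquadratic test.

Without switching, and with growing memory, the loss in robust rate is at most $\sqrt2$ against linear controllers. For one noise channel, the worst-case loss against all controllers is exactly $\sqrt\varphi$. For several channels, the best constant against linear controllers lies in $[\sqrt\varphi,\sqrt2]$ and remains open.

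## Appendix

We prove Theorem 3(i). The improvement over Theorem 2 comes from choosing each enclosing ellipsoid after the next scheduling value is known. The golden ratio arises from a similar one-step delay in binary search [15]. The random-sign decomposition below is the one used to prove the S-lemma in [14].

Put $\mu=\varphi-1=1/\varphi$. For $C\succeq0$ with $\operatorname{tr}C=1$, define

$$D_s=\begin{bmatrix}I-sC&0\\0&s\end{bmatrix},\quad E_s=I+\mu D_s,\quad J(d)=\begin{bmatrix}0&C^{1/2}d\\d^\top C^{1/2}&0\end{bmatrix},\quad Q(d)=I+J(d).$$

For $s\in[0,1]$ and $|d|\le1/2$, we have $E_s\succeq I$ and $Q(d)\succ0$.

**Lemma 3.** *For every nonzero $H\succeq0$, there are $s\in[0,1]$ and $|d|\le1/2$ such that*

$$Q(d)^{-1}+\frac{\mu H}{\operatorname{tr}(HQ(d))}\preceq E_s. \tag{18}$$

*Proof.* On the interval of $h\ge0$ with $\mu hH\prec E_s$, the function $h\operatorname{tr}(H(E_s-\mu hH)^{-1})$ increases strictly from $0$ to $\infty$. It equals one at a unique $h_s$, which depends continuously on $s$. Put

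$$Q_s=(E_s-\mu h_sH)^{-1},\qquad\Xi_s=\mu^{-1}\big(E_s^{1/2}Q_sE_s^{1/2}-I\big).$$

Then $\Xi_s\succeq0$ and $\operatorname{tr}\Xi_s=h_s\operatorname{tr}(HQ_s)=1$.

Let $N_s=\mathrm{blkdiag}(-sC,1-s)$. The number $\operatorname{tr}(N_s\Xi_s)$ is nonnegative at $s=0$ and nonpositive at $s=1$. Fix an $s$ at which it vanishes. Let the orthogonal matrix $V$ diagonalize $\Xi_s^{1/2}N_s\Xi_s^{1/2}$, and put $y=\Xi_s^{1/2}Vv$, where $v$ has independent uniform signs as entries. Then $\mathbb E\,yy^\top=\Xi_s$, and every realization satisfies $y^\top N_sy=0$.

Write $y=\mathrm{col}(\xi,\omega)$, so that $(1-s)\omega^2=s|C^{1/2}\xi|^2$. We can choose $t$ and $|d_y|\le1$ with

$$t^2=\omega^2+|C^{1/2}\xi|^2,\qquad\omega=\sqrt s\,t,\qquad C^{1/2}\xi=\sqrt{1-s}\,t\,d_y.$$

Then

$$y=\begin{bmatrix}(I-C)^{1/2}&\sqrt{1-s}\,C^{1/2}d_y\\0&\sqrt s\end{bmatrix}\begin{bmatrix}(I-C)^{1/2}\xi\\t\end{bmatrix},$$

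and the last vector has norm $|y|$. Using $d_yd_y^\top\preceq I$, we get

$$yy^\top\preceq|y|^2\big(D_s+\sqrt{s(1-s)}\,J(d_y)\big).$$

Since $\mathbb E|y|^2=1$, averaging gives $\Xi_s\preceq D_s+\sqrt{s(1-s)}\,J(\bar d)$ for some $|\bar d|\le1$. Therefore

$$Q_s\preceq I+\mu\sqrt{s(1-s)}\,E_s^{-1/2}J(\bar d)E_s^{-1/2}=Q(d)$$

for some $|d|\le1/2$. Here we used that $E_s\succeq I$ is block diagonal and that its first block commutes with $C$. It follows that $Q(d)^{-1}\preceq E_s-\mu h_sH$ and $\operatorname{tr}(HQ(d))\ge1/h_s$, which gives (18). ∎

*Proof of Theorem 3(i).* Write $R^2=bb^\top$, so that $\mathcal E=\{\hat\theta+bv^\top S:|v|\le1\}$. For each word $\tau=i_0\cdots i_k$, we construct a finitely supported random closed-loop solution $\zeta_0,\dots,\zeta_k$ in the sense of Definition 1. For $k=0$, let $x_0$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$.

Given the solution for $\tau$, put $i=i_k$ and $Z=\mathbb E\,\zeta_k\zeta_k^\top$. If $Z=0$, set $O_\tau=0$. Otherwise write $\zeta_k=U\xi$, with $U$ of full column rank and $\mathbb E\,\xi\xi^\top=I$, and define

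$$r^2=\mathbb E|S\Gamma_i\zeta_k|^2>0,\qquad C=r^{-2}U^\top\Gamma_i^\top S^2\Gamma_iU,\qquad O_\tau=U(I+\mu C)^{-1}U^\top.$$

Then $\operatorname{tr}C=1$ and $Z/\varphi\preceq O_\tau\preceq Z$. For each letter $j$, we extend the solution by one step so that

$$\theta\Gamma_iO_\tau\Gamma_i^\top\theta^\top\preceq\varphi\langle O_{\tau j}\rangle\quad\text{for all }\theta\in\mathcal E. \tag{19}$$

If $Z=0$, any extension works. Assume $Z\neq0$.

*Choice of the extension.* For $|d|\le1/2$, let $\omega=\pm|C^{1/2}\xi|$, with the sign drawn so that the mean of $\omega$ given the past is $d^\top C^{1/2}\xi$. Then $y=\mathrm{col}(\xi,\omega)$ satisfies $\mathbb E\,yy^\top=Q(d)$. Put

$$x_{k+1}=Xy,\qquad X=[\hat\theta\Gamma_iU\ \ \ rb].$$

This step is admissible because $|r\omega|=|S\Gamma_i\zeta_k|$. With $p_{k+1}=\mathtt p^j$, the controller determines $\zeta_{k+1}$. Define

$$\Lambda(d)=\mathbb E[\zeta_{k+1}y^\top]\,Q(d)^{-1},\qquad H(d)=\Lambda(d)^\top\Gamma_j^\top S^2\Gamma_j\Lambda(d).$$

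Only the probabilities of the finitely many outcomes depend on $d$, and they do so affinely. Hence $H(d)$ is continuous. The first $n$ rows of $\Lambda(d)$ equal $X\ne0$, and $S\Gamma_j$ is injective, so $H(d)\neq0$.

Assign to $(d,s)$ the set of pairs in $\{|d|\le1/2\}\times[0,1]$ that satisfy (18) for the fixed matrix $H=H(d)$. This set is nonempty by Lemma 3. It is convex, since inversion is matrix convex and $Q(\cdot)$ and $E_s$ are affine. The assignment has a closed graph. Kakutani's fixed-point theorem thus gives a pair $(d,s)$ that satisfies (18) with $H=H(d)$.

We use this $d$, and mark the objects belonging to $\tau j$ by a subscript $+$. A Schur complement in the second-moment matrix of $(\zeta_{k+1},y)$ gives

$$Z_+\succeq\Lambda Q(d)\Lambda^\top,\qquad\text{and hence}\qquad r_+^2\ge\operatorname{tr}(HQ(d)). \tag{20}$$

*Verification of (19).* For $\theta\in\mathcal E$, every point of $\theta\Gamma_i\,\mathrm{Ell}(O_\tau)$ has the form $X\bar y$, where $\bar y=\mathrm{col}(\bar\xi,\bar\omega)$ satisfies $\bar\xi^\top(I+\mu C)\bar\xi\le1$ and $\bar\omega^2\le\bar\xi^\top C\bar\xi$. Since $1+\mu=\varphi$ and $\varphi\mu=1$,

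$$\bar y^\top E_s\bar y\le\varphi|\bar\xi|^2+\bar\xi^\top C\bar\xi\le\varphi.$$

By (20), $\Lambda\bar y=U_+\xi_+$ for a vector $\xi_+$ with $|\xi_+|^2\le\bar y^\top Q(d)^{-1}\bar y$. Also, $\xi_+^\top C_+\xi_+=\bar y^\top H\bar y/r_+^2$. Now (18) and (20) give $\xi_+^\top(I+\mu C_+)\xi_+\le\varphi$, that is, $\Lambda\bar y\in\mathrm{Ell}(\varphi O_{\tau j})$. Taking the first $n$ components proves (19).

*Closing the construction.* For one-letter words, $\langle O_j\rangle\succeq I/(n\varphi)$. For words of length $T+1$, Definition 1 gives $\langle O_\tau\rangle\preceq c^2\rho^{2T}I$. Fix $\gamma>\rho^2$ and take $T$ with $c^2\rho^{2T}\le\gamma^T/(n\varphi)$. Then $\gamma^{-T}\langle O_{\sigma j}\rangle\preceq\langle O_j\rangle$ for all $\sigma$ of length $T$.

Put $Z_\sigma=\sum_{t=1}^T\gamma^{-t}O_{\sigma[t]}$, so that $\langle Z_\sigma\rangle\succ0$. By (19),

$$\theta\Gamma_\sigma Z_\sigma\Gamma_\sigma^\top\theta^\top\preceq\varphi\sum_{t=1}^T\gamma^{-t}\langle O_{\sigma[t]j}\rangle\preceq\varphi\sum_{t=0}^{T-1}\gamma^{-t}\langle O_{\sigma[t]j}\rangle=\varphi\gamma\,\langle Z_{\sigma\triangleright j}\rangle.$$

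Lemma 1 yields $\lambda_\infty(\mathcal E)^2\le\varphi\gamma$. Letting $\gamma\downarrow\rho^2$ completes the proof. ∎
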